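# Fountain Codes that Attain the Gaussian Wyner–Ziv Bound at a Fixed Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantization under squared error when the decoder has side information whose quality the encoder does not know. Known rate-optimal universal schemes emit an ordered stream, of which the decoder must read an initial segment. We show that for a fixed target distortion $\Delta$ the order can be dropped at no cost in rate. Using shared randomness, our encoder turns a power-limited vector $\mathbf x\in\mathbb R^N$ into an unlimited supply of fragments of rate $\varepsilon$. A decoder holding $\mathbf y$ attains expected distortion $(1+\varepsilon)\Delta$ from any fixed set of fragments of total rate at least $\frac12\log^+\frac{\|\mathbf x-\mathbf y\|^2}{N\Delta}+\varepsilon$. Neither party is given the distance. The required blocklength is polynomial in $1/\varepsilon$ and the power-to-distortion ratio, and for fixed parameters the scheme uses $\mathcal O(N\log N)$ arithmetic operations. As a consequence, the cut-set bound is the exact rate region for any number of descriptions of a Gaussian source, when the receivers have Gaussian side information of arbitrary qualities and a common distortion target. We also show that the cut-set bound need not be achievable if a relay must form the descriptions.

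## I. Introduction

Wyner and Ziv [1] determined the rate needed to quantize a source when the decoder has side information. For Gaussian observations $X=Y+Z$, with $Z$ of variance $\sigma_z^2$ independent of the side information $Y$, distortion $\Delta$ requires rate $\frac12\log^+(\sigma_z^2/\Delta)$. Polar constructions for known $\sigma_z^2$ appear in [4], [5]. Jha [2] studied the universal problem, in which the encoder does not know $\sigma_z^2$. There the encoder prepares a sequence of fragments using Polar lattices, and the decoder downloads the first $k$, with $k$ determined by $\sigma_z^2$. The rate region for such nested downloads was found by Tian and Diggavi [3].

This paper asks whether the decoder can use *any* $k$ fragments instead. Codes with this property are called fountain codes [6]. They tolerate losses, let a receiver join a broadcast at any time, and let it download from several servers that do not coordinate. In lossless coding with side information, random binning gives the property for free (cf. [7]).

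In lossy coding, the usual approach is to quantize once and apply a Slepian–Wolf fountain code to the result; see, for instance, [8]. The quantizer must then be fine enough for the largest noise variance $\sigma_{\max}^2$. With a Gaussian auxiliary, a decoder with noise variance $\sigma_z^2\ge\Delta$ pays an excess rate of $\frac12\log(1+\Delta/\sigma_z^2-\Delta/\sigma_{\max}^2)$, which can approach half a bit per sample. Layering removes this excess, but it makes each layer depend on the earlier ones.

Some loss might seem unavoidable, since this is a multiple description problem. Without side information, Ozarow [9] showed that two descriptions cannot be optimal both separately and together. Two descriptions with side information were studied in [10]. For many descriptions there are achievable regions and constant-gap approximations [11]–[13], and there are related schemes for noisy broadcast channels [14]. We know of no earlier result that attains the Wyner–Ziv rate from every subset of an arbitrary number of descriptions.

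We prove that no loss is necessary when all decoders want the same distortion.

1. Theorem V.5 gives a fountain code that attains the Gaussian Wyner–Ziv rate for every individual pair $(\mathbf x,\mathbf y)$ with $\mathbf x$ power-limited. It uses shared randomness, and its blocklength is polynomial in the inverse gap. The degree of the polynomial is large and we have not optimized it.
2. Theorem V.6 determines the rate region for $K$ descriptions of a Gaussian source with any finite collection of receivers. Each receiver has its own subset of the descriptions and its own Gaussian side information, and the distortion target is common. The region is the cut-set region.
3. Theorem V.7 shows that this does not extend to general networks, in contrast with lossless multicast with side information [15].

As in [2], we exploit the infinite divisibility of the Gaussian law. We do not arrange the pieces in a chain, however. We split the auxiliary into a pool of weak, conditionally independent observations, and each fragment hashes a random sample from the pool. Different samples overlap. The main observation is that the fraction of the pool covered by fragments of total rate $R$ follows the coupon collector's curve $1-e^{-2R}$, and that this is exactly the fraction needed by a decoder whose Wyner–Ziv rate is $R$.

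Several ingredients come from earlier work. Binning of symmetric descriptions is from [11], codewords shared by subsets of descriptions are used in [12], and many weak descriptions are combined in [16]. Sampling polarized bits with shared random numbers follows [18], [19]. The staircase of Polar blocks with Reed–Solomon checks on its columns is due to Hassani and Urbanke [20], and the potential function in Lemma V.3 is from [21], [22]. Random rotations were used for Wyner–Ziv quantization of individual vectors in [23]. Following [2], we write $\mathtt P_1$ for the encoder and $\mathtt P_2$ for the decoder.

*Notation.* Vectors are in bold, $[n]=\{1,\dots,n\}$, and $\log^+=\max\{\log,0\}$. Logarithms are natural and rates are in nats per sample, except that $H_2$ denotes entropy in bits. Mutual information is $I(X\wedge Y)$ and total variation distance is $\mathtt{d_{TV}}$.

## II. Preliminaries

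*a) The Gaussian bound.* Let $\mathbf Z\sim\mathcal N(0,v\mathbf I_N)$ be independent of $\mathbf Y$, and let $C$ satisfy $I(\mathbf Z\wedge C\mid\mathbf Y)\le NR$. Since the Gaussian law maximizes entropy for a given second moment,

$$\mathbb E\|\mathbf Z-\mathbb E[\mathbf Z\mid C,\mathbf Y]\|^2\ge Nve^{-2R},\quad\text{equivalently}\quad \mathbb E\|\mathbb E[\mathbf Z\mid C,\mathbf Y]\|^2\le Nv(1-e^{-2R}).\tag{1}$$

*b) Polar codes.* For a binary random variable $B$ and a finite-valued $W$, let

$$\zeta(W)=2\sqrt{\mathbb P(B=0\mid W)\,\mathbb P(B=1\mid W)}.$$

The Bhattacharyya parameter is $Z(B\mid W)=\mathbb E\,\zeta(W)$.

**Proposition II.1** (cf. [17]). *Let $z=Z(B\mid W)$, and let $(B_1,W_1)$, $(B_2,W_2)$ be independent copies of $(B,W)$. Then $z^2\le H_2(B\mid W)\le z$, and*

$$Z(B_2\mid B_1\oplus B_2,W_1,W_2)=z^2,\qquad z\sqrt{2-z^2}\le Z(B_1\oplus B_2\mid W_1,W_2)\le 2z-z^2 .$$

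Here $B$ need not be uniform. The entropy bounds hold because the binary entropy of $p$ lies between $4p(1-p)$ and $2\sqrt{p(1-p)}$. The last parameter equals $\mathbb E\sqrt{\zeta_1^2+\zeta_2^2-\zeta_1^2\zeta_2^2}$ with $\zeta_i=\zeta(W_i)$, and its lower bound follows from convexity in each $\zeta_i$.

For $n$ a power of two, $\mathbf G_n$ denotes the Polar transform over $\mathbb F_2$. If $(B_j,W_j)_{j\in[n]}$ are i.i.d. and $\mathbf U=\mathbf B\mathbf G_n$, then the parameters $Z(U_j\mid U^{j-1},\mathbf W)$ result from $\log_2n$ applications of the step above. Successive cancellation computes the probabilities $\mathbb P(U_j=1\mid U^{j-1},\mathbf W)$ in $\mathcal O(n\log n)$ operations in total.

*c) Reed–Solomon checks.* Fix distinct nonzero elements $\alpha_1,\dots,\alpha_J$ of $\mathbb F_{2^w}$. The *$m$ checks* of a vector $(\psi_1,\dots,\psi_J)$ are the sums $\sum_h\alpha_h^e\psi_h$ for $0\le e<m$. Any $m$ or fewer erased entries can be recovered from the checks and the other entries by solving a Vandermonde system.

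## III. Problem Formulation

Party $\mathtt P_1$ observes $\mathbf x\in\mathbb R^N$ and party $\mathtt P_2$ observes $\mathbf y\in\mathbb R^N$.

**Assumption 1.** Both parties know the target distortion $\Delta>0$ and a number $P\ge\Delta$ with $\|\mathbf x\|^2\le NP$. They share a random variable $\Omega$ that is independent of the data. Nothing else about $(\mathbf x,\mathbf y)$ is given.

A *fountain Wyner–Ziv (WZ) code* with fragment rate $\varepsilon$ consists of an encoder and a decoder. For each $i\in\mathbb N$ the encoder produces a bit string $C_i=e(\mathbf x,i,\Omega)$ of a fixed length of at most $N\varepsilon$ nats. For each finite $A\subset\mathbb N$ the decoder produces $\hat{\mathbf x}_A=d((i,C_i)_{i\in A},\mathbf y,\Omega)$. Put

$$R^*(\mathbf x,\mathbf y)=\frac12\log^+\frac{\|\mathbf x-\mathbf y\|^2}{N\Delta}.$$

**Definition III.1** (Universal fountain WZ codes). The code is *$\varepsilon$-universal* at distortion $\Delta$ and power $P$ if, for all $\mathbf x$ with $\|\mathbf x\|^2\le NP$, all $\mathbf y$, and all finite $A\subset\mathbb N$,

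$$|A|\,\varepsilon\ge R^*(\mathbf x,\mathbf y)+\varepsilon\quad\Longrightarrow\quad\mathbb E\|\mathbf x-\hat{\mathbf x}_A\|^2\le(1+\varepsilon)N\Delta .$$

The expectation is over $\Omega$, and $A$ does not depend on $\Omega$. Thus any $\lceil R^*/\varepsilon\rceil+1$ fragments suffice. For Gaussian data, (1) shows that this rate is optimal as $\varepsilon\to0$, even among codes designed for one known noise variance.

We also consider the *Gaussian description problem*. The source $\mathbf X$ has i.i.d. $\mathcal N(0,\sigma_x^2)$ entries and is encoded into $K$ descriptions. There are finitely many receivers. Receiver $j$ gets the descriptions indexed by $A_j\subseteq[K]$ and side information $\mathbf Y_j$. Here $\mathbf X=\mathbf Y_j+\mathbf Z_j$, where $\mathbf Y_j$ and $\mathbf Z_j$ are independent with i.i.d. centered Gaussian entries, those of $\mathbf Z_j$ having variance $\sigma_j^2\in(0,\sigma_x^2]$.

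**Definition III.2.** Nonnegative rates $(R_1,\dots,R_K)$ are *achievable at distortion $\Delta$* if for every $\delta>0$ there is a deterministic code, of some blocklength, in which description $i$ has rate at most $R_i+\delta$ and every receiver has mean squared error at most $\Delta+\delta$ per sample.

By scaling, we take $\Delta=1$ in the construction and the proofs.

## IV. Proposed Scheme for Universal Quantization

### A. The idea for Gaussian auxiliaries

This subsection is motivation only. Call the inverse of a variance a *precision*. Consider a pool of $T$ observations of $X$ in independent Gaussian noise, each of precision $1/T$. We call them *atoms*. A decoder whose Wyner–Ziv rate is $R$ starts with precision $e^{-2R}$ and must reach precision $1$. It therefore needs a fraction $1-e^{-2R}$ of the pool, and it does not matter which atoms these are.

Let a fragment of rate $r$ be a hash of $2rT$ atoms drawn at random. Fragments of total rate $R$ involve $2RT$ draws, so they cover a fraction close to $1-e^{-2R}$ of the pool. Given $Y$, the covered atoms carry information $\frac12\log(1/e^{-2R})=R$ about $X$. So the total precision and the total rate are both correct, for all $R$ at once.

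It remains to match hash bits to atoms, since a fragment can resolve only the atoms that it drew. The decoder works in rounds. In round $d$ it recovers the $d$-th atom of every received fragment, with all earlier rounds as side information. By symmetry, each fragment then bears the same share of the total, and this share is its own rate.

### B. A Polar code based scheme for memoryless pairs

Fix $0<\varepsilon\le\frac12$ and $P\ge1$. Set

$$\gamma=\frac1{\lceil20/\varepsilon\rceil},\quad L=\Big\lceil\frac{4P}\gamma\Big\rceil,\quad\mathcal G=\gamma\mathbb Z\cap[-L,L],\quad\eta=\frac{\varepsilon^2}{32L},\quad\Lambda=30L^2,$$

$$T=\Big\lceil\frac{16\Lambda^4}{\eta^2}\Big\rceil,\quad D=\lfloor2T(\varepsilon-7\eta)\rfloor,\quad r=\frac D{2T},\quad k_{\max}=\Big\lceil\frac{\log(2L)}r\Big\rceil .$$

The pool has $T$ atoms and a fragment makes $D$ draws. These choices give

$$\varepsilon/2\le\varepsilon-8\eta\le r\le\varepsilon-7\eta,\qquad e^{2kr}\le4e^2L^2\le\Lambda\quad\text{for }k\le k_{\max}.\tag{2}$$

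Let $\beta\in(0,\frac12]$ be the absolute constant of Lemma V.3, and let $\kappa_1$ be an absolute constant fixed in Section VI-D. Put $Q=D\Lambda k_{\max}/\eta$ and $w=\lceil\kappa_1Q^2\rceil$. Let $n$ be the least power of two with $n\ge(2Dw/\eta)^{1/\beta}$, and set

$$J=Dn,\quad M=\lceil J/\eta\rceil,\quad m=\Big\lfloor\frac{n(r+4\eta)}{\log2}\Big\rfloor,\quad\ell=\Big\lfloor\frac{\eta w}D\Big\rfloor,\quad N_0=Mwn .$$

All these integers are bounded by a fixed power of $P/\varepsilon$.

In this subsection the parties hold blocks in $\mathcal G^{N_0}$, and $\mathtt P_2$ is also given a probability law $\pi$ on $\mathcal G^2$. The encoder does not use $\pi$. A block is cut into $M$ *strips*, each consisting of $w$ *rows* of length $n$.

**Atoms.** In place of Gaussian noise we use the one-bit test channel

$$\mathbb P(B=\pm1\mid X)=\tfrac12\big(1\pm X/\sqrt T\big).\tag{3}$$

We identify $\{1,-1\}$ with $\mathbb F_2$ when applying $\mathbf G_n$. For a row $\mathbf X$, let $\mathbf U=\mathbf B\mathbf G_n$, where $\mathbf B$ is the output of the memoryless channel (3). For every row and every $t\in[T]$, the parties share independent uniform variables $\omega_{t,1},\dots,\omega_{t,n}$ on $[0,1]$. Atom $t$ of that row is generated successively by

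$$U_j=\mathbf 1\{\omega_{t,j}<p_j\},\qquad p_j=\mathbb P(U_j=1\mid U^{j-1},\mathbf X),\tag{4}$$

and $\mathbf B_t=\mathbf U\mathbf G_n^{-1}$. Given the data, the atoms are independent and have exactly the memoryless law (3).

For strip $b$, collect the bits $U_j$ of atom $t$ from its $w$ rows into one *symbol* $\Phi_b(t,j)\in\mathbb F_2^w\cong\mathbb F_{2^w}$.

**Fragments.** For every fragment $i$ and strip $b$, the parties share a list $\tau_{i,b}(1),\dots,\tau_{i,b}(D)$ of uniform elements of $[T]$. They also share a uniform binary $\ell\times w$ matrix $\Gamma$. All shared variables are independent.

> **Algorithm 1: $\mathtt P_1$'s strategy for fragment $i$**
>
> 1. For $b\in[M]$ and $h=(d-1)n+j$ with $d\in[D]$, $j\in[n]$, compute $\Psi_{i,b}(h)=\Phi_b(\tau_{i,b}(d),j)$.
> 2. Output the *tag* $\Gamma\Psi_{i,b}(h)$ of each of these symbols.
> 3. For $c\in[M+J-1]$, let *column* $c$ be the vector $(\Psi_{i,c-h+1}(h))_{h\in[J]}$, with entry $0$ when $c-h+1\notin[M]$. Output the $m$ checks of every column.

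The entries of a column come from different strips, and each is at a different stage $h$ of its strip.

Suppose $\mathtt P_2$ has the fragments in $A$, where $1\le k=|A|\le k_{\max}$. Put $s=e^{-2kr}$ and

$$V_{b,d}=\{\tau_{i,b}(d'):i\in A,\ d'\le d\},\qquad V_{b,0}=\emptyset .$$

> **Algorithm 2: $\mathtt P_2$'s strategy for the set $A$**
>
> For $c=1,\dots,M+J-1$ and each $i\in A$, recover column $c$ of fragment $i$ as follows.
>
> 1. Guess each entry $\Psi_{i,b}(h)$, where $h=(d-1)n+j$ and $t=\tau_{i,b}(d)$. If $t\in V_{b,d-1}$, use the value already recovered. Otherwise guess the bit in each row as
> $$\mathbf 1\{\omega_{t,j}<q_j\},\qquad q_j=\mathbb P_\pi(U_j=1\mid U^{j-1},\mathbf S),$$
> where $\mathbf S$ consists of $\mathbf Y$ and the atoms indexed by $V_{b,d-1}$ in that row.
> 2. Erase the guesses whose tags are incorrect. If more than $m$ are erased, stop and output $\mathbf 0$. Otherwise fill them in from the checks.
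>
> Finally, for each sample of strip $b$, output the following value clipped to $[-L,L]$:
> $$\frac{sY+T^{-1/2}\sum_{t\in V_{b,D}}B_t}{s+|V_{b,D}|/T}.\tag{5}$$

Here $\mathbb P_\pi$ is computed for i.i.d. pairs $(X,Y)\sim\pi$ and the channel (3). We set $q_j=\frac12$ when the conditioning event has probability zero. Every symbol used in guessing $\Psi_{i,b}(h)$ belongs to strip $b$ and to a stage before $h$. It therefore lies in an earlier column and is available.

### C. The universal scheme

Let $\mathbf F$ be the orthogonal Hartley matrix, with entries $N^{-1/2}(\cos\frac{2\pi jl}N+\sin\frac{2\pi jl}N)$. Its entries have magnitude at most $\sqrt{2/N}$, and it can be applied in $\mathcal O(N\log N)$ operations. The parties use the following steps, with fresh shared randomness in each.

1. They multiply their vectors by the same random signs and then by $\mathbf F$, obtaining $\mathbf x'$ and $\mathbf y'$. They clip each coordinate to $[-L,L]$ and round it to $\mathcal G$, obtaining $\bar{\mathbf x}$ and $\bar{\mathbf y}$.
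2. They choose $N_1$ independent uniform *pilot* positions in $[N]$, where
$$N_1=\Big\lceil\big(4L^2(N_0+8L^2/\varepsilon)\,|\mathcal G|/\eta\big)^2\Big\rceil .$$
Every fragment contains $\bar{\mathbf x}$ at these positions. Party $\mathtt P_2$ forms the empirical law $\hat\pi$ of the $N_1$ pilot pairs.
3. They permute the coordinates uniformly at random and cut them into $\lfloor N/N_0\rfloor$ blocks of length $N_0$. Fragment $i$ contains the output of Algorithm 1 for each block.

The decoder keeps $k=\min\{|A|,k_{\max}\}$ fragments, say those of smallest index. It runs Algorithm 2 on each block with the law $\hat\pi$, and outputs zero for the leftover coordinates. It then undoes the permutation and the rotation.

## V. Analysis

We first analyze a single sample, then the sampling of the pool, and then the Polar code. The first lemma says that one-bit atoms are essentially as good as Gaussian ones, whatever the law of $(X,Y)$.

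**Lemma V.1.** *Let $(X,Y)$ take values in $\mathcal G^2$, with $\mathbb E(X-Y)^2\le1/s$. Given $(X,Y)$, let $B_1,B_2,\dots$ be independent outputs of (3). Put $S_\nu=(Y,B_1,\dots,B_\nu)$ for $\nu\ge0$. Then*

$$\mathbb E\Big(X-\frac{sY+T^{-1/2}\sum_{t\le\nu}B_t}{s+\nu/T}\Big)^2\le\frac1{s+\nu/T},\qquad I(X\wedge B_{\nu+1}\mid S_\nu)\le\frac1{2(T-L^2)(s+\nu/T)} .$$

The next lemma is the central one. Its first bound controls the distortion. Its second bounds the information that any one fragment must supply, and the bound does not depend on $k$.

**Lemma V.2.** *Let $1\le k=|A|\le k_{\max}$, $s=e^{-2kr}$ and $u_d=|V_{b,d}|/T$. Then*

$$\mathbb E\frac1{s+u_D}\le1+\frac\eta4,\qquad\frac1{2(T-L^2)}\sum_{d=0}^{D-1}\mathbb E\frac{1-u_d}{s+u_d}\le r+\eta .$$

Polarization converts this information into a number of wrong symbols.

**Lemma V.3.** *There is an absolute constant $\beta\in(0,\frac12]$ with the following property. Let $(X_j,S_j,B_j)_{j\in[n]}$ be i.i.d. and finite-valued, with $B_j$ binary and conditionally independent of $S_j$ given $X_j$. Let $\mathbf U=\mathbf B\mathbf G_n$, $p_j=\mathbb P(U_j=1\mid U^{j-1},\mathbf X)$ and $q_j=\mathbb P(U_j=1\mid U^{j-1},\mathbf S)$. Then for every $w\ge1$,*

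$$\sum_{j=1}^n\min\{1,\,w\,\mathbb E|p_j-q_j|\}\le\frac{n\,I(X_1\wedge B_1\mid S_1)}{\log2}+2wn^{1-\beta}.$$

Together, the lemmas give the performance on memoryless pairs.

**Proposition V.4.** *Algorithm 1 has rate at most $r+6\eta$. Let $1\le k\le k_{\max}$, and let the $N_0$ pairs be i.i.d. with a law $\pi$ on $\mathcal G^2$ satisfying $\mathbb E_\pi(X-Y)^2\le e^{2kr}$. For every set of $k$ fragments, Algorithm 2 with the law $\pi$ has mean squared error at most $1+\eta$ per sample.*

We can now state the main result.

**Theorem V.5.** *There is an absolute constant $\kappa$ such that the following holds for all $P\ge\Delta>0$, $0<\varepsilon\le\frac12$ and $N\ge(P/(\Delta\varepsilon))^\kappa$. The scheme of Section IV-C is a fountain WZ code with fragment rate $\varepsilon$ that is $\varepsilon$-universal at distortion $\Delta$ and power $P$. Given the shared randomness, producing one fragment and decoding each take*

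$$\mathcal O\big(N\log N+N(P/(\Delta\varepsilon))^\kappa\big)$$

*arithmetic operations and comparisons.*

For Gaussian sources this gives an exact rate region.

**Theorem V.6.** *In the Gaussian description problem, $(R_1,\dots,R_K)$ is achievable at the common distortion $\Delta$ if and only if*

$$\sum_{i\in A_j}R_i\ge\frac12\log^+\frac{\sigma_j^2}\Delta\qquad\text{for every receiver }j.\tag{6}$$

In particular, suppose there is one receiver for each nonempty $A\subseteq[K]$, with noise variance $\Delta\exp(2\sum_{i\in A}R_i)\le\sigma_x^2$. Then all $2^K-1$ receivers operate at their Wyner–Ziv limits simultaneously. Some restriction on the distortion targets is needed for this, by [9].

The last result shows that it also matters that the descriptions are computed from the source itself.

**Theorem V.7.** *Let $1<v<33/32$, $\rho=\frac12\log v$ and $\sigma_x^2=v^2\Delta$. Take three descriptions of rate $\rho$. For each description there is a receiver with noise variance $v\Delta$, and for each pair of descriptions there is a receiver with no side information. These rates satisfy (6) with equality. They are not achievable at distortion $\Delta$ if the descriptions must be functions of a single message of rate $2\rho$, with the same vanishing slack as in Definition III.2.*

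If that message is sent to a relay which forms the descriptions, the min-cut to every receiver equals its Wyner–Ziv rate. So the min-cut condition is not sufficient in general networks.

## VI. Proofs

### A. Proof for Lemma V.1

The estimate minus $X$ equals

$$\frac{s(Y-X)+\sum_{t\le\nu}(T^{-1/2}B_t-X/T)}{s+\nu/T}.$$

Given $(X,Y)$, the terms of the sum are independent and centered, with variance at most $1/T$. The numerator therefore has second moment at most $s+\nu/T$. This proves the first bound, and shows that $\mathbb E(X-\mathbb E[X\mid S_\nu])^2\le1/(s+\nu/T)$.

The Kullback–Leibler divergence between the laws on $\{\pm1\}$ with means $a$ and $a'$ is $f(a)-f(a')-f'(a')(a-a')$, where

$$f(a)=\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a),\qquad f''(a)=\frac1{1-a^2}.$$

For $|a|,|a'|\le L/\sqrt T$, Taylor's theorem bounds it by $(a-a')^2/(2(1-L^2/T))$. The mutual information is the expectation of this divergence with $a=X/\sqrt T$ and $a'=\mathbb E[X\mid S_\nu]/\sqrt T$. The second bound follows. ∎

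### B. Proof for Lemma V.2

Put $R=kr=kD/(2T)$, so that $s=e^{-2R}\in[1/\Lambda,1]$ by (2). The set $V_{b,d}$ results from $kd$ independent uniform draws, so

$$\mathbb Eu_d=1-(1-1/T)^{kd}\ge1-e^{-2Rd/D}.$$

Since $1-2/T\le(1-1/T)^2$, the events that two given atoms are missed have nonpositive covariance. Hence $\mathtt{var}(u_d)\le1/(4T)$ and $\mathbb E|u_d-\mathbb Eu_d|\le1/(2\sqrt T)$.

The functions $1/(s+u)$ and $g(u)=(1-u)/(s+u)$ are decreasing and $2\Lambda^2$-Lipschitz on $[0,1]$. Also $\Lambda^2/\sqrt T\le\eta/4$. Therefore

$$\mathbb E\frac1{s+u_D}\le\frac1{s+1-e^{-2R}}+\frac\eta4=1+\frac\eta4,\qquad\mathbb Eg(u_d)\le g(1-e^{-2Rd/D})+\frac\eta4 .$$

For every $R>0$ we have the identity

$$\int_0^1g(1-e^{-2R\theta})\,d\theta=\int_0^1\frac{e^{-2R\theta}\,d\theta}{e^{-2R}+1-e^{-2R\theta}}=\frac1{2R}\log\frac1{e^{-2R}}=1.$$

The integrand is decreasing and equals $1/s\le\Lambda$ at $\theta=0$. Comparing the sum with the integral gives

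$$\sum_{d=0}^{D-1}\mathbb Eg(u_d)\le D+\Lambda+D\eta/4 .$$

Now use $D=2rT$, $r\le1$, $\Lambda/(2T)\le\eta/4$ and $L^2/T\le\eta/8$. After division by $2(T-L^2)$, the right side is at most $(r+\eta/2)(1+\eta/4)\le r+\eta$. ∎

### C. Proof for Lemma V.3

Let $\varphi(z)=\sqrt{z(1-z)}$. In one step of Proposition II.1, a parameter $z$ is replaced by $z^+=z^2$ and by a parameter $z^-\le z(2-z)$ with

$$1-z^-\le1-z\sqrt{2-z^2}=\frac{(1-z^2)^2}{1+z\sqrt{2-z^2}}\le(1-z)^2(1+z).$$

Hence $\varphi(z^+)+\varphi(z^-)\le\psi(z)\varphi(z)$, where

$$\psi(z)=\sqrt{1+z}\,\big(\sqrt z+\sqrt{(1-z)(2-z)}\big).$$

By the Cauchy–Schwarz inequality, $\psi(z)\le\sqrt{(1+z)(3-z)}<2$ for $z<1$. Also $\psi(1)=\sqrt2$. By continuity, $\max_{[0,1]}\psi\le2^{1-\beta}$ for some $\beta\in(0,\frac12]$. Iterating, for both $\mathbf W=\mathbf X$ and $\mathbf W=\mathbf S$,

$$\sum_{j=1}^n\varphi\big(Z(U_j\mid U^{j-1},\mathbf W)\big)\le\tfrac12n^{1-\beta}.\tag{7}$$

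Let $a_j=H_2(U_j\mid U^{j-1},\mathbf X)$, $a_j'=H_2(U_j\mid U^{j-1},\mathbf S)$ and $I_j=a_j'-a_j$. By conditional independence, $p_j$ is unchanged if we also condition on $\mathbf S$. Thus $I_j\in[0,1]$ is the expected divergence, in bits, between the Bernoulli laws with parameters $p_j$ and $q_j$. The chain rule and the inequalities of Pinsker and Jensen give

$$\sum_jI_j=\frac{nI(X_1\wedge B_1\mid S_1)}{\log2},\qquad\mathbb E|p_j-q_j|\le\sqrt{I_j}.$$

Write $\langle a\rangle$ for the distance from $a$ to the nearest integer, so that $\langle I_j\rangle\le\langle a_j\rangle+\langle a_j'\rangle$. Considering $I_j\le\frac12$ and $I_j>\frac12$ separately, we get

$$\min\{1,w\sqrt{I_j}\}\le I_j+w\sqrt{\langle I_j\rangle}\le I_j+w\sqrt{\langle a_j\rangle}+w\sqrt{\langle a_j'\rangle}.$$

If a conditional entropy $a$ has Bhattacharyya parameter $z$, then Proposition II.1 gives $\langle a\rangle\le2a(1-a)\le2z(1-z^2)\le4\varphi(z)^2$. Summing over $j$ and using (7) completes the proof. ∎

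### D. Proof for Proposition V.4

*a) Rate.* A fragment has at most $(M+J)mw+MJ\ell$ bits. In nats per sample this is

$$\Big[\Big(1+\frac JM\Big)\frac mn+\frac{D\ell}w\Big]\log2\le(1+\eta)(r+4\eta)+\eta\le r+6\eta .$$

*b) Wrong guesses in one strip.* Define the *ideal guess* of $\Psi_{i,b}(h)$ to be the guess of Algorithm 2 computed from the true values of all earlier symbols. Let $W_{i,b,h}$ indicate that it is wrong. The array $(W_{i,b,h})_{i\in A,h\in[J]}$ depends only on the data, the variables $\omega$ and the lists of strip $b$. These arrays are therefore i.i.d. in $b$. The symbols and their ideal guesses are independent of $\Gamma$.

Fix $i\in A$, $b$ and $d$, and condition on the lists. Put $t=\tau_{i,b}(d)$. If $t\in V_{b,d-1}$, then none of the $n$ ideal guesses in round $d$ is wrong.

Suppose $t\notin V_{b,d-1}$. In each row, the data, the side information $\mathbf S$ and atom $t$ satisfy the hypotheses of Lemma V.3. The single-letter law of $\mathbf S$ is that of $S_\nu$ with $\nu=Tu_{d-1}$. The variable $\omega_{t,j}$ is independent of $(\mathbf X,\mathbf S,U^{j-1})$, so the guess of $U_j$ is wrong with probability $\mathbb E|p_j-q_j|$. By a union bound over the rows, the symbol is wrong with probability at most $\min\{1,w\mathbb E|p_j-q_j|\}$. By Lemmas V.1 and V.3, the expected number of wrong symbols in this round is at most

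$$\frac{n/\log2}{2(T-L^2)(s+u_{d-1})}+2wn^{1-\beta}.$$

Given $V_{b,d-1}$, the event $t\notin V_{b,d-1}$ has probability $1-u_{d-1}$. Averaging over the lists, summing over $d$ and applying Lemma V.2, we obtain

$$\mu:=\sum_{h=1}^J\mathbb EW_{i,b,h}\le\frac{n(r+\eta)}{\log2}+2Dwn^{1-\beta}\le\frac{n(r+2\eta)}{\log2}.$$

The last step uses $n^\beta\ge2Dw/\eta$. Since $\eta n\ge1$, it follows that $m\ge\mu+\eta n$.

*c) Probability of failure.* The number of wrong ideal guesses in column $c$ of fragment $i$ is $\sum_hW_{i,c-h+1,h}$, summed over those $h$ with $c-h+1\in[M]$. The terms come from different strips and are independent. Each stage $h$ occurs at most once, so the mean is at most $\mu$. By Hoeffding's inequality, the sum exceeds $m$ with probability at most

$$\exp(-2\eta^2n^2/J)=\exp(-2\eta^2n/D)\le e^{-w},$$

where we used $n\ge(2Dw/\eta)^2$. Further, a wrong ideal guess has the correct tag with probability $2^{-\ell}$.

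Let $\mathcal E$ be the event that, in some received fragment, a column has more than $m$ wrong ideal guesses or a wrong ideal guess has the correct tag. Then

$$\mathbb P(\mathcal E)\le k(M+J)e^{-w}+kMJ2^{-\ell}.$$

The numbers $k$, $M$ and $J$ are at most a fixed power of $\kappa_1Q$, while $w\ge\kappa_1Q$ and $\ell\ge\kappa_1Q-1$. We can therefore fix the absolute constant $\kappa_1$ so that $\mathbb P(\mathcal E)\le1/Q\le\eta/\Lambda$. We can also ensure that $J<2^w$, as the checks require.

Outside $\mathcal E$, induction on $c$ shows that the actual guesses equal the ideal ones, that exactly the wrong ones are erased, and that every column is recovered correctly.

*d) Distortion.* Computed from the true atoms, (5) has mean squared error at most $\mathbb E[1/(s+u_D)]\le1+\eta/4$, by Lemmas V.1 and V.2. Clipping does not increase the error. On $\mathcal E$, the squared error per sample is at most $4L^2$. The total is at most $1+\eta/4+4L^2\eta/\Lambda\le1+\eta$. ∎

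### E. Proof for Theorem V.5

For a large enough absolute constant $\kappa$, the hypothesis on $N$ implies

$$\eta N\ge\max\{5L^2N_0^2,\ N_1|\mathcal G|\}.\tag{8}$$

*a) Rate and complexity.* The pilot takes at most $N_1|\mathcal G|\le\eta N$ nats. By Proposition V.4 and (2), a fragment has rate at most $r+7\eta\le\varepsilon$.

The rotation takes $\mathcal O(N\log N)$ operations. The work on one block consists of Bayes' rule on $\mathcal G$, successive cancellation, and linear algebra over $\mathbb F_{2^w}$. It is polynomial in the parameters of Section IV-B, hence in $P/\varepsilon$. This gives the stated complexity, after increasing $\kappa$ if necessary.

*b) Rotation and rounding.* Each $x_j'$ is a sum of terms with independent random signs, whose squares add up to at most $2P$. Hence $\mathbb E(x_j')^4\le12P^2$, and

$$\mathbb E(|x_j'|-L)_+^2\le12P^2/L^2\le\gamma^2 .$$

Rounding moves a coordinate by at most $\gamma/2$, so

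$$\mathbb E\|\mathbf x'-\bar{\mathbf x}\|^2\le4\gamma^2N.\tag{9}$$

Write $R^*=R^*(\mathbf x,\mathbf y)$, and let $\pi$ be the empirical law of the $N$ pairs $(\bar x_j,\bar y_j)$. Clipping does not increase distances, so $\|\bar{\mathbf x}-\bar{\mathbf y}\|\le\|\mathbf x-\mathbf y\|+\gamma\sqrt N$. For every choice of signs, therefore,

$$\mathbb E_\pi(X-Y)^2\le e^{2R^*}(1+\gamma)^2\le e^{2R^*}(1+\varepsilon/2).\tag{10}$$

*c) The estimated law.* Let $\xi=\mathtt{d_{TV}}(\pi,\hat\pi)$. Given the signs,

$$\mathbb E\xi\le\sum_{a\in\mathcal G^2}\sqrt{\pi(a)/N_1}\le|\mathcal G|/\sqrt{N_1}.\tag{11}$$

Assume $|A|\varepsilon\ge R^*+\varepsilon$. We claim that $\mathbb E_{\hat\pi}(X-Y)^2\le e^{2kr}$ whenever $\xi\le\varepsilon/(8L^2)$.

If $k=k_{\max}$, this holds because $e^{2kr}\ge4L^2$. Otherwise $k=|A|$ and $k<\log(2L)/r\le2L/\varepsilon$. By (2),

$$kr\ge k\varepsilon-8\eta k\ge R^*+\varepsilon/2 .$$

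Together with (10), this gives

$$\mathbb E_{\hat\pi}(X-Y)^2\le e^{2R^*}(1+\varepsilon/2)+4L^2\xi\le e^{2R^*}(1+\varepsilon)\le e^{2kr},$$

as claimed.

*d) Distortion.* Condition on the signs and the pilot. Each block is an ordered sample of size $N_0$, drawn without replacement from the $N$ pairs. Its law is within $N_0^2/N$ of $\pi^{\otimes N_0}$ in total variation, hence within $N_0^2/N+N_0\xi$ of $\hat\pi^{\otimes N_0}$.

For every input block, the squared error per sample of Algorithm 2 lies in $[0,4L^2]$. By Proposition V.4 and the claim, its conditional expectation is at most

$$1+\eta+4L^2\Big(\frac{N_0^2}N+N_0\xi+\mathbf 1\{\xi>\varepsilon/(8L^2)\}\Big).$$

The leftover coordinates contribute at most $L^2N_0$ in total. Let $\hat{\mathbf x}'$ be the output before the rotation is undone. By Markov's inequality, (8), (11) and the choice of $N_1$,

$$\frac1N\mathbb E\|\bar{\mathbf x}-\hat{\mathbf x}'\|^2\le1+\eta+\frac{5L^2N_0^2}N+4L^2\Big(N_0+\frac{8L^2}\varepsilon\Big)\mathbb E\xi\le1+3\eta .$$

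The rotation is orthogonal, so Minkowski's inequality and (9) give

$$\frac1N\mathbb E\|\mathbf x-\hat{\mathbf x}_A\|^2\le\big(\sqrt{1+3\eta}+2\gamma\big)^2\le(1+0.15\,\varepsilon)^2\le1+\varepsilon .\qquad∎$$

### F. Proof for Theorem V.6

Necessity follows by applying (1) to each receiver.

For sufficiency, assume (6) and take the code of Theorem V.5 with $P=\max\{2\sigma_x^2,1\}$. Project the decoder's output onto the ball of radius $\sqrt{NP}$. This does not increase the error when $\mathbf X$ lies in that ball. Let description $i$ consist of $\lceil R_i/\varepsilon\rceil+2$ fragments, with disjoint index sets for different descriptions. Its rate is at most $R_i+3\varepsilon$.

If $A_j$ is empty, then $\sigma_j^2\le1$ and receiver $j$ outputs $\mathbf Y_j$. Otherwise it holds $k_j$ fragments, where $k_j\varepsilon\ge\frac12\log^+\sigma_j^2+2\varepsilon$. The guarantee of Definition III.1 then applies on the event

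$$\mathcal T_j=\big\{\|\mathbf X\|^2\le NP,\ \ \|\mathbf X-\mathbf Y_j\|^2\le Ne^{2\varepsilon}\sigma_j^2\big\}.$$

By the law of large numbers, $\mathbb P(\mathcal T_j)\to1$ as $N\to\infty$. Off $\mathcal T_j$, the squared error per sample is at most $2\|\mathbf X\|^2/N+2P$, whose second moment is bounded in $N$. Its contribution therefore vanishes by the Cauchy–Schwarz inequality. For large $N$, every receiver has distortion at most $1+2\varepsilon$.

It remains to remove the shared randomness. Each value of $\Omega$ gives a deterministic code with a finite vector of distortions, one for each receiver. By the law of large numbers, there are finitely many values of $\Omega$ for which the average of these vectors is at most $1+3\varepsilon$ in every coordinate. Use the corresponding codes on consecutive source blocks. Since $\varepsilon$ is arbitrary, the rates are achievable. ∎

### G. Proof for Theorem V.7

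Suppose there is a sequence of codes whose slack tends to zero; $o(1)$ refers to this sequence. Let $C_0$ be the message and let $C_1,C_2,C_3$ be the descriptions. A receiver's distortion depends only on the joint law of $\mathbf X$ and its own side information. We may therefore give the three single-description receivers the same $\mathbf Y$. Write $\mathbf X=\mathbf Y+\mathbf Z$ with $\mathbf Z\sim\mathcal N(0,v\mathbf I_N)$.

For random vectors put $\langle\mathbf V,\mathbf V'\rangle=\frac1N\mathbb E[\mathbf V\cdot\mathbf V']$ and $|\mathbf V|^2=\langle\mathbf V,\mathbf V\rangle$. Let $a=v-1$ and $\mathbf E_i=\mathbb E[\mathbf Z\mid C_i,\mathbf Y]$. The distortion constraints and (1) give

$$|\mathbf E_i|^2=a+o(1)\quad(i=1,2,3),\qquad|\mathbf E_0|^2\le v-1/v+o(1)\le2a+o(1).\tag{12}$$

*a) Two descriptions share little information.* Fix distinct $i,j\in[3]$. We have $\frac v{v-1}\mathbf Y=\mathbf X+\mathbf Z'$, where $\mathbf Z'$ is independent of $\mathbf X$ and has i.i.d. Gaussian entries of precision $\lambda=(v-1)/v^2$. Let $\hat{\mathbf X}$ be the estimate formed from $(C_i,C_j)$ without side information. Then

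$$\frac{\hat{\mathbf X}+\lambda(\mathbf X+\mathbf Z')}{1+\lambda}$$

is a function of $(C_i,C_j,\mathbf Y)$ with distortion at most $1/(1+\lambda)+o(1)$. By (1),

$$\tfrac1NH(C_i,C_j\mid\mathbf Y)\ge\tfrac12\log\big(v(1+\lambda)\big)-o(1).$$

The two descriptions have total rate at most $\log v+o(1)$, so

$$\tfrac1NI(C_i\wedge C_j\mid\mathbf Y)\le\tfrac12\log\frac v{1+\lambda}+o(1).\tag{13}$$

*b) Their estimates are nearly orthogonal.* We use a conditionally independent copy, as in [24]. Draw $C_j'$ from the conditional law of $C_j$ given $(C_i,\mathbf Y)$, conditionally independently of $\mathbf Z$. By data processing,

$$I(\mathbf Z\wedge C_j'\mid\mathbf Y)\le I(C_i\wedge C_j'\mid\mathbf Y)=I(C_i\wedge C_j\mid\mathbf Y).$$

Moreover, $\mathbb E[\mathbf Z\mid C_j',\mathbf Y]=\mathbb E[\mathbf E_i\mid C_j',\mathbf Y]$, and the latter has the same law as $\mathbb E[\mathbf E_i\mid C_j,\mathbf Y]$. Hence (1) and (13) give

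$$\big|\mathbb E[\mathbf E_i\mid C_j,\mathbf Y]\big|^2\le v-1-\lambda+o(1)=a(1-v^{-2})+o(1)\le2a^2+o(1).$$

Since $\mathbf E_j$ is a function of $(C_j,\mathbf Y)$, it follows from (12) that

$$\langle\mathbf E_i,\mathbf E_j\rangle=\big\langle\mathbb E[\mathbf E_i\mid C_j,\mathbf Y],\mathbf E_j\big\rangle\le\sqrt2\,a^{3/2}+o(1).$$

*c) The contradiction.* Let $\mathbf V=\mathbf E_1+\mathbf E_2+\mathbf E_3$. Each $C_i$ is a function of $C_0$, so $\langle\mathbf E_0,\mathbf E_i\rangle=|\mathbf E_i|^2$. Thus

$$\langle\mathbf E_0,\mathbf V\rangle=3a+o(1),\qquad|\mathbf V|^2\le3a+6\sqrt2\,a^{3/2}+o(1).$$

In the limit, the Cauchy–Schwarz inequality and (12) give $9a^2\le2a(3a+6\sqrt2\,a^{3/2})$. This means $a\ge1/32$, contrary to $v<33/32$. ∎
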